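# The Shortest Valid Confidence Intervals for a Localized Spatial Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thakur (2024) fits a two-hidden-layer tanh network to the lattice values in a growing neighborhood of a site and attaches a subsampling confidence interval to the fit. We determine how short any interval can be if it must be valid, uniformly over the network class, at a typical realization of a Matérn input of smoothness $\kappa$ in dimension $d$. The answer is governed by $D_n=\delta_n^d(V_1V_2)^{d/\kappa}$, where $\delta_n$ is the neighborhood radius and $V_1,V_2$ bound the weights. Let the neighborhood have $n^\psi$ sites, for any $0<\psi\le1$. If $D_n=o(\log n)$, the optimal length is $n^{-\kappa/(2\kappa+d)+o(1)}$. A polynomial rate is possible if and only if $D_n=O(\log n)$. Further out, but still within that paper's growth conditions on the radius and the network, no valid interval shrinks at all, although least squares converges polynomially in mean square. The lower bounds come from explicit networks built from Chebyshev polynomials. The upper bounds come from a dimension-free inequality, with sharp exponent, for holomorphic functions of a Gaussian field.

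## 1 Introduction

Most statistical theory for neural networks concerns errors averaged over the inputs. Schmidt-Hieber [1] obtained such rates for compositional functions, Shen et al. [2] studied sieve networks, and Zhan and Datta [3] treated spatially dependent errors. Thakur [4] introduced a localized network whose inputs are all lattice values in a neighborhood that becomes both denser and wider. That article gives a rate in the empirical norm. It also proposes a confidence interval for the regression function at a given input, presupposing a precision $n^{-\lambda}$ for some $\lambda>0$. It leaves the influence of the variogram parameters open.

Inference at one input is a different problem. Donoho [5], Low [6], and Armstrong and Kolesár [7] relate it to a modulus of continuity. Cai and Hall [8] and Cai and Guo [9] treat linear regression with functional and high-dimensional inputs. Mas [10] shows that small ball probabilities force slower than polynomial rates for general nonlinear functionals. Ghosal et al. [11] obtain pointwise inference for networks by subsampling in a Cox model. For infinite-dimensional inputs, Adcock et al. [12] and Hoang et al. [13] study optimal learning of holomorphic maps, and Jiao and McKeague [14] obtain polynomial excess risk rates for networks.

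To our knowledge, the optimal interval length for norm-bounded networks with random field inputs has not been determined. Three questions arise from [4].

- **Question-1.** *Which exponents $\lambda$ can a valid interval attain, and how do they depend on the variogram?*
- **Question-2.** *Do the conditions $\delta_n=o(\log n)$ and $V_1V_2=o(\sqrt{\log n})$ of [4] allow valid intervals to shrink?*
- **Question-3.** *How much is gained by putting fewer sites in the neighborhood?*

We answer all three, with lower bounds that apply to every procedure. The main new tools are Theorem 1 and the networks of Appendix C.

Several ingredients are borrowed. The interval is the minimax linear interval of [5, 7], analyzed in the manner of Hirshberg and Wager [15]. The proof of Theorem 1 combines Stein's analytic families [16], a positivity argument of the kind behind Bohr's theorem [17], and a multilevel expansion like that of Bachmayr et al. [18].

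Section 2.1 sets up the model, Section 2.2 states the analytic inequality, and Section 2.3 gives the results on intervals. Section 3 applies them to the settings of [4]. All proofs are in the appendices.

## 2 Methodology

### 2.1 Localized DNN

#### 2.1.1 Spatial Sampling Regions

Place the target site at the origin. For $\eta_n\le1\le\delta_n$, its neighborhood is

$$\mathcal N_n=\{s\in\eta_n\mathbb Z^d:0<|s|\le\delta_n\},\qquad \Gamma_n=|\mathcal N_n|\asymp(\delta_n/\eta_n)^d.$$

The input $\mathbf X\in\mathbb R^{p\Gamma_n}$ lists the values on $\mathcal N_n$ of $p$ independent centered Gaussian fields. Each has the Matérn covariance $\int e^{i\omega\cdot h}g(\omega)\,d\omega$, where

$$g(\omega)=g_0(g_1+|\omega|^2)^{-\kappa-d/2},\qquad g_0,g_1,\kappa>0.$$

We write $P$ for the law of $\mathbf X$ and $\|\cdot\|_2$ for the norm of $L^2(P)$.

#### 2.1.2 Spatial DNN

We observe $n$ independent replicates

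$$Y_i=f(\mathbf X_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2),$$

with $\sigma>0$ known and the errors independent of the inputs. The unknown $f$ lies in the network class $\mathcal F_n$ of [4]:

$$f(y)=\vartheta_0+\sum_{j=1}^r\vartheta_j\tanh\Big(\nu_{j0}+\sum_{k=1}^r\nu_{jk}\tanh\big(\upsilon_{jk0}+\langle\upsilon_{jk},y\rangle\big)\Big),$$

$$\sum_{j=0}^r|\vartheta_j|\le V_2,\qquad\sum_{k=0}^r|\nu_{jk}|\le V_2,\qquad|\upsilon_{jk0}|+\|\upsilon_{jk}\|_1\le V_1.$$

There is therefore no approximation error. The quantities $r,V_1,V_2$ may depend on $n$.

**Assumption 2.1.** $\Gamma_n\le n$, $r/\log n\to\infty$, and $1\le\delta_n,V_1,V_2\le\log n$.

**Assumption 2.2.** $\Gamma_n\ge n^\psi$ for some fixed $\psi>0$.

Define

$$D_n=\delta_n^d(V_1V_2)^{d/\kappa}.$$

A network can react nonlinearly to input changes of size $1/(V_1V_2)$. The fluctuations of the field have that size at the spatial scale $(V_1V_2)^{-1/\kappa}$. The number $D_n$ counts the cells of this scale in the neighborhood.

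Positive constants $c,C$ may change between lines. They depend only on $d,p,\kappa,g_0,g_1,\sigma,\psi$, the confidence level, and exponents that have been fixed.

### 2.2 Asymptotic Analysis

The first theorem bounds the value of a function at a typical input by a power of its $L^2$ norm. We drop the index $n$. Let $\mathcal B_\rho$ consist of the functions that are holomorphic and bounded by $1$ on $\{y\in\mathbb C^{p\Gamma}:\|\operatorname{Im}y\|_\infty<\rho\}$ and real at real points.

**Theorem 1 [Propagation of smallness].** *Let $\rho>0$, $t\ge1$ and $D=\delta^d\rho^{-d/\kappa}$. Each inequality below holds simultaneously for all $f\in\mathcal B_\rho$, for $x$ outside a set of $P$-probability at most $3e^{-t}$.*

*(a) For fixed $0<\theta<2\kappa/(2\kappa+d)$,*
$$|f(x)|\le e^{C(D+t)}\|f\|_2^\theta.$$

*(b) With $\Lambda=1+(D/t)^{\kappa/d}$,*
$$|f(x)|\le\big(e^{Ct}\|f\|_2\big)^{\exp(-C\Lambda)}.$$

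*(c) For fixed $0<v<1$ and $0<\theta<2\kappa/(2\kappa+d(1-v))$, with $C$ also depending on $\delta$ and $\rho$,*
$$|f(x)|\le e^{C(\Gamma^v+t)}\|f\|_2^\theta.$$

*Proof.* See Appendix A. ∎

Parts (a) and (b) do not involve the number of sites. Nazarov et al. [19] proved dimension-free estimates for the sublevel sets of an analytic function. Their exceptional set depends on the function, whereas inference requires one set for all functions. The exponential loss in (b) is familiar from continuation along a strip in one variable [20].

Theorems 2 and 3 below show that (a) is sharp in two ways. It fails for $\theta>2\kappa/(2\kappa+d)$, and $CD$ cannot be replaced by $o(D)$.

### 2.3 Uncertainty Quantification

Fix $0<\alpha<1/2$. An interval $\mathcal C$, computed from the data and a given input $x$, is *valid at $x$* if

$$\inf_{f\in\mathcal F_n}\mathbb P_f\big(f(x)\in\mathcal C\big)\ge1-\alpha.$$

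The optimal length is

$$\ell_n(x)=\inf_{\mathcal C\text{ valid at }x}\ \sup_{f\in\mathcal F_n}\mathbb E_f|\mathcal C|.$$

A statement holds *at typical inputs* if it holds on sets of inputs whose $P$-probability tends to one. All our upper bounds are attained by the following interval.

**Algorithm 1 [Minimax linear interval].**

1. For $w\in\mathbb R^n$, put
$$H(w)=\sup_{f\in\mathcal F_n}\Big|f(x)-\sum_iw_if(\mathbf X_i)\Big|+z_{1-\alpha/2}\,\sigma|w|.$$
2. Let $\hat w$ be the minimizer of this convex function with least Euclidean norm.
3. Report $\sum_i\hat w_iY_i\pm H(\hat w)$.

Conditionally on the inputs, the first term of $H$ bounds the bias and the second covers the Gaussian noise. The interval is therefore valid for every $n$ and $x$. It does not use the variogram parameters.

**Theorem 2 [Optimal length].** *Under Assumptions 2.1 and 2.2, at typical inputs,*
$$\ell_n(x)\ge c\,n^{-\kappa/(2\kappa+d)}.$$
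*If also $D_n=o(\log n)$, then at typical inputs*
$$\ell_n(x)=n^{-\kappa/(2\kappa+d)+o(1)}.$$

This answers Question-1. The lower bound uses networks of the fixed width $\lceil1/\psi\rceil$. It thus applies to classes with $O(n^\psi)$ parameters, however small $\psi$ is. A rate obtained by counting parameters, such as that of [4, Theorem 3], cannot in general be turned into an interval length.

The next two theorems answer Question-2.

**Theorem 3 [Threshold].** *Under Assumptions 2.1 and 2.2, there is a $\lambda>0$ with $\ell_n(x)\le n^{-\lambda}$ at typical inputs if and only if $D_n=O(\log n)$. If $D_n/\log n\to\infty$, then $\ell_n(x)\ge n^{-o(1)}$ at typical inputs.*

**Theorem 4 [Collapse].** *Put $\Lambda_n=(D_n/\log n)^{\kappa/d}$ and $L_n=\min(\Lambda_n,V_2)$. Under Assumptions 2.1 and 2.2, at typical inputs,*
$$c\,n^{-C\exp(-cL_n)}\le\ell_n(x)\le C(\log n)^4\,n^{-c\exp(-C\Lambda_n)}.$$
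*In particular, there are constants $c',C'$ such that $\ell_n(x)\to0$ if $\Lambda_n\le c'\log\log n$, while $\ell_n(x)\ge c'$ if $L_n\ge C'\log\log n$.*

When $V_1$ is bounded and $\delta_n^d=O(\log n)$, we have $L_n\asymp\Lambda_n$. Theorem 4 then locates, up to a constant factor, the weight bound at which valid intervals stop shrinking.

The last theorem answers Question-3.

**Theorem 5 [Small neighborhoods].** *Let Assumption 2.1 hold with $\delta_n,V_1,V_2$ fixed, and let $\Gamma_n=(\log n)^{\beta+o(1)}$ with $\beta\ge1$. At typical inputs,*
$$\ell_n(x)=n^{-\lambda(\beta)+o(1)},\qquad\lambda(\beta)=\frac{\kappa}{2\kappa+d(1-1/\beta)}.$$

The exponent is $1/2$ at $\beta=1$ and decreases to that of Theorem 2 as $\beta\to\infty$. Thus the number of sites affects the exponent only while it is polylogarithmic in $n$.

All the lower bounds already hold for the expected length at $f=0$. They allow randomization and the use of a response observed at $x$ itself, so they cover the subsampling construction of [4] whenever it is valid. The proofs also give Theorems 2–5 for the minimax absolute error of estimating $f(x)$.

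## 3 Results and Discussion

### 3.1 Intervals for an Unbounded Spatial Domain

For fixed weight bounds, Theorem 3 says that polynomial precision is possible exactly when $\delta_n=O((\log n)^{1/d})$. For $d\ge2$ this is stricter than the condition $\delta_n=o(\log n)$ of [4].

For an example of complete failure, take $d=2$, any $\kappa$, any small $\psi>0$, and

$$\delta_n=\sqrt{\log n},\quad V_1=2,\quad V_2=(\log n)^{1/4},\quad r=\lceil\log^2n\rceil,\quad\Gamma_n\asymp n^\psi.$$

The radius condition and condition (A2.1) of [4] hold. The least squares fit has expected in-sample squared error at most $C(\log n)^4n^{-1/2}$ (Appendix B, Step-3). Yet $L_n=(\log n)^{1/4}$, so at typical inputs every valid interval has expected length bounded away from zero.

These facts are compatible because each input has its own unfavorable network. Our lower bounds do not exclude intervals whose coverage holds only on average over the inputs.

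### 3.2 Intervals for a Bounded Spatial Domain

For a fixed radius, polynomial precision is possible exactly when $V_1V_2=O((\log n)^{\kappa/d})$. In the plane, the four smoothness values simulated in [4] give the following.

| $\kappa$ | Optimal length when $D_n=o(\log n)$ | Largest order of $V_1V_2$ allowing a polynomial rate |
|---|---|---|
| $0.5$ | $n^{-1/6+o(1)}$ | $(\log n)^{1/4}$ |
| $1$ | $n^{-1/4+o(1)}$ | $(\log n)^{1/2}$ |
| $1.5$ | $n^{-3/10+o(1)}$ | $(\log n)^{3/4}$ |
| $2$ | $n^{-1/3+o(1)}$ | $\log n$ |

The condition $V_1V_2=o(\sqrt{\log n})$ guarantees the optimal exponent if and only if $\kappa\ge d/2$. If $\kappa<d/2$, take $V_1=2$ and $V_2=(\log n)^a$ with $\kappa/d<a<1/2$. By Theorem 4, no valid interval then shrinks. This case includes the exponential covariance in the plane.

## 4 Conclusion

For the localized network, the Matérn smoothness determines both the best interval length and the growth of radius and weights that inference can tolerate. Some questions remain. We have not found the exact exponent when $D_n\asymp\log n$. The two sides of Theorem 4 need not match when $V_2=o(\Lambda_n)$. Algorithm 1 involves a supremum over networks, and we make no claim about its computational cost.

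## Appendix A. Proof of Theorem 1

Let $\gamma$ denote standard Gaussian measure and let $\xi\sim\gamma$ in $\mathbb R^N$. In Steps 1–3, norms are taken under $\gamma$. For positive radii $R=(R_i)$ and $q>0$, put

$$\mathfrak m_q(R)=\sum_i\log(1+R_i^{-q}).$$

Let $\mathcal H(R)$ consist of the functions that are holomorphic near the tube $\{|\operatorname{Im}z_i|\le R_i\text{ for all }i\}$ and bounded by $1$ on it. No constant below depends on $N$.

**Step-1: A family of functionals in one variable.** Let $A,T\ge1$, let $y_0\in[-T,T]$, and let $\nu$ be a probability measure on $[-T,T]$. The Legendre polynomials $\mathsf p_k$, orthonormal for $du/2$ on $[-1,1]$, satisfy

$$|\mathsf p_k(y_0)|\le\sqrt{2k+1}\,(2T)^k\le(4T)^k.$$

On polynomials $G$, define

$$\lambda_k(G)=\mathsf p_k(y_0)\int_{-1}^1G\,\mathsf p_k\,\frac{du}2,\qquad\mathcal L_\zeta=(1-\zeta)\nu+\zeta\lambda_0+\sum_{k\ge1}\zeta^k\lambda_k.$$

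Then $\mathcal L_\zeta(1)=1$ and $\mathcal L_1(G)=G(y_0)$. We need two representations of $\mathcal L_\zeta$.

*(i) If $|\zeta|\le A$, it is integration against a probability measure on the circle of radius $R=28AT$.* Indeed, for $l\ge1$,

$$|\mathcal L_\zeta(u^l)|\le2AT^l+A+\sum_{k=1}^l(4AT)^k\le3(4AT)^l.$$

Hence $\sum_{l\ge1}|\mathcal L_\zeta(u^l)|R^{-l}\le1/2$. The measure

$$\Big(1+2\operatorname{Re}\sum_{l\ge1}\mathcal L_\zeta(u^l)R^{-l}e^{-il\phi}\Big)\frac{d\phi}{2\pi},\qquad u=Re^{i\phi},$$

is therefore nonnegative, and it has the required moments.

*(ii) If $|\zeta|\le1/(8T)$, it is integration against the measure $(1-\zeta)\nu+\zeta h_\zeta\mathbf 1_{[-1,1]}\,du/2$ on the real line.* Here

$$h_\zeta=1+\sum_{k\ge1}\zeta^{k-1}\mathsf p_k(y_0)\mathsf p_k,\qquad\int_{-1}^1h_\zeta\frac{du}2=1,\qquad\int_{-1}^1|h_\zeta|^2\frac{du}2\le25T^2.$$

**Step-2: A dimension-free inequality.** We claim that if $0<\theta<2/(2+q)$ and $t\ge\mathfrak m_q(R)$, then with probability at least $1-e^{-t}$,

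$$|F(\xi)|\le e^{Ct}\|F\|_2^\theta\quad\text{for all }F\in\mathcal H(R).\tag{A1}$$

Put $b=(1-\theta)/\theta$, so that $b>q/2$. Choose $\varepsilon\in(0,1)$ with $2b(1-\varepsilon)-2\varepsilon\ge q$, and let $R_*$ be a large constant. Call coordinate $i$ *regular* if $R_i\ge R_*$ and $|\xi_i|\le R_i^\varepsilon$.

For a regular coordinate, apply Step-1 with

$$y_0=\xi_i,\qquad T=R_i^\varepsilon,\qquad A=A_i=R_i^{1-\varepsilon}/28,\qquad\nu=\gamma(\,\cdot\mid[-T,T]).$$

The circle in (i) has radius $R_i$. If $|\zeta|=A_i^{-b}$, then $|\zeta|^2T^2\le CR_i^{-q}$, so (ii) applies once $R_*$ is large.

The measure in (ii) has $\gamma$-density $\nu'+\zeta(h'-\nu')$, where $\nu'$ and $h'$ are the $\gamma$-densities of $\nu$ and $h_\zeta\mathbf 1_{[-1,1]}du/2$. The difference $h'-\nu'$ has mean zero and is supported on $[-T,T]$, so it is orthogonal to $\nu'$. Also $\|h'\|_2\le CT$. The squared norm of the density is thus at most

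$$\gamma([-T,T])^{-1}+C|\zeta|^2T^2\le e^{Z_i},\qquad Z_i=CR_i^{-q}.$$

For any other coordinate, put $A_i=8^{1/b}$ and $a_i=\min(1,R_i)/(28A_i)$. Apply Step-1 in the variable $u=(z_i-\xi_i)/a_i$, with $y_0=0$, $T=1$ and $\nu=du/2$. The circle becomes $|z_i-\xi_i|=\min(1,R_i)$. If $|\zeta|=A_i^{-b}=1/8$, the squared norm of the $\gamma$-density in (ii) is at most

$$Ca_i^{-1}e^{\xi_i^2}\le e^{Z_i},\qquad Z_i=C+\log_+(1/R_i)+\xi_i^2.$$

On the strip $0\le\operatorname{Re}z\le1$, define

$$G(z)=\Big(\bigotimes_i\mathcal L^{(i)}_{\zeta_i(z)}\Big)F,\qquad\zeta_i(z)=A_i^{1-z/\theta}.$$

The closed polydisc bounded by our circles lies in the tube, and $F$ is a uniform limit of polynomials on it. By (i), the tensor product is integration against a probability measure. Hence $G$ is well defined, continuous, holomorphic inside the strip, and bounded by $1$. Moreover $G(\theta)=F(\xi)$.

Representation (ii) extends to $F$ by the same approximation. With $Z=\sum_iZ_i$, Cauchy–Schwarz gives $|G|\le e^{Z/2}\|F\|_2$ on $\operatorname{Re}z=1$. The three lines theorem yields

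$$|F(\xi)|\le\big(e^{Z/2}\|F\|_2\big)^\theta.$$

The $Z_i$ are independent and do not depend on $F$. If $R_i<R_*$, then $\mathbb Ee^{Z_i/8}\le C\max(1,R_i^{-1/8})$. If $R_i\ge R_*$, then

$$\mathbb Ee^{Z_i/8}\le e^{CR_i^{-q}}+C\,\mathbb E\big[e^{\xi_i^2/8};|\xi_i|>R_i^\varepsilon\big]\le1+CR_i^{-q}.$$

Both bounds are at most $(1+R_i^{-q})^C$. Therefore $\mathbb Ee^{Z/8}\le e^{C\mathfrak m_q(R)}$, and Markov's inequality proves (A1).

**Step-3: Thin tubes.** We claim that if $\Lambda\ge1$ and $t\ge\max\{1,\mathfrak m_q(\Lambda R)\}$, then with probability at least $1-3e^{-t}$,

$$|F(\xi)|\le\big(e^{Ct}\|F\|_2\big)^{\exp(-C\Lambda)}\quad\text{for all }F\in\mathcal H(R).\tag{A2}$$

Let $I=\{i:R_i<\Lambda\}$. Each $i\in I$ contributes at least $\Lambda^{-2q}/2$ to $\mathfrak m_q(\Lambda R)$, so $|I|\le2\Lambda^{2q}t$. Outside $I$ we have $R_i^2\ge\Lambda R_i$, so $\mathfrak m_{2q}(R_{I^c})\le t$.

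Apply (A1) in the coordinates $I^c$, with $2q$ in place of $q$ and $\theta=1/(2+q)$, to all the functions $F(y,\cdot)$ with $y\in\mathbb R^I$. By Jensen's inequality, $F_1(y)=F(y,\xi_{I^c})$ satisfies

$$\|F_1\|_1\le e^{Ct}\|F\|_2^\theta.$$

If $I$ is empty, this proves the claim. Otherwise partition the $i$th axis, for $i\in I$, into intervals of length $\Lambda R_i$, one of them centered at zero. Let $Q$ be the product cell containing $\xi_I$.

For such a partition into intervals $E$ of length $l$, the sum $\sum_E\gamma(E)^{1/2}$ is at most $Cl^{-1/2}$ if $l\le1$, and at most $1+Ce^{-l^2/16}$ if $l\ge1$. In both cases it is at most $(1+l^{-q})^C$. Thus $\mathbb E\gamma(Q)^{-1/2}\le e^{Ct}$. Also $\mathbb Ee^{|\xi_I|^2/4}=2^{|I|/2}$. Outside a further event of probability $2e^{-t}$, we therefore have

$$\gamma(Q)\ge e^{-Ct},\qquad|\xi_I|^2\le2|I|+4t.$$

Define

$$G(s)=\frac1{\gamma(Q)}\int_QF_1\big((1-s)y+s\xi_I\big)\,d\gamma(y).$$

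This function is holomorphic and bounded by $1$ on $|\operatorname{Im}s|<1/\Lambda$, and $G(1)=F(\xi)$. For $0\le s\le s_0=\Lambda^{-2q-1}/2$, convexity gives $|(1-s)y+s\xi_I|^2\le|y|^2+s|\xi_I|^2$. A change of variables then shows that

$$|G(s)|\le\gamma(Q)^{-1}(1-s)^{-|I|}e^{s|\xi_I|^2/2}\|F_1\|_1\le e^{Ct}\|F\|_2^\theta=:\varepsilon_0.$$

We may assume $\varepsilon_0<1$, since otherwise (A2) is trivial.

Map the strip onto the unit disc by $w=\tanh(\pi\Lambda s/4)$. The segment $[0,s_0]$ becomes $[0,w_0]$ with $w_0\ge c\Lambda^{-2q}$. The point $1$ becomes $w_1>w_0$ with $1-w_1\ge e^{-\pi\Lambda/2}$. The potential

$$U(w)=\frac1{w_0}\int_0^{w_0}\log\Big|\frac{1-uw}{w-u}\Big|\,du$$

is continuous on the closed disc, harmonic off $[0,w_0]$, and zero on the circle. It satisfies $U\le\log(4e/w_0)$ and $U(w_1)\ge\log(1/w_1)\ge1-w_1$. The maximum principle for $\log|G|$ gives

$$\log|F(\xi)|\le\frac{U(w_1)}{\log(4e/w_0)}\log\varepsilon_0\le e^{-C\Lambda}\log\varepsilon_0.$$

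This proves (A2).

**Step-4: Coordinates for the Matérn field.** Choose smooth, real, even functions with $\sum_{j\ge0}\chi_j^2=1$. Here $\chi_0$ is supported in $|\omega|\le2$, and $\chi_j=\chi(2^{-j}\cdot)$ for $j\ge1$, with $\chi$ supported in $1/2\le|\omega|\le2$. For $k\in\mathbb Z^d$, put

$$\varphi_{jk}(s)=(2\pi2^j)^{-d/2}\int e^{i\omega\cdot(s-2^{-j}k)}\chi_j(\omega)\sqrt{g(\omega)}\,d\omega.$$

Parseval's identity on $[-\pi2^j,\pi2^j]^d$ gives

$$\sum_k\varphi_{jk}(s)\varphi_{jk}(s')=\int e^{i\omega\cdot(s-s')}\chi_j^2\,g\,d\omega.$$

So $\sum_{j,k}\xi_{jk}\varphi_{jk}$, with independent standard normal coefficients, has the law of the field. Rescaling and integrating by parts gives, for every $M$,

$$|\varphi_{jk}(s)|\le C_M2^{-j\kappa}(1+|2^js-k|)^{-M}.\tag{A3}$$

Fix $q>d/\kappa$ and $\varepsilon\in(0,\kappa)$ with $q(\kappa-\varepsilon)>d$. Put $q'=d/(2\kappa)$, so that $q'(\kappa+\varepsilon)<d$. Define $j_0\in\mathbb R$ by $2^{-\kappa j_0}=\rho$, and set

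$$W_{jk}=1+(|k|-2^j\delta)_+,\qquad R_{jk}=c\,2^{\kappa(j-j_0)-\varepsilon|j-j_0|}\,W_{jk}^{(d+1)/q'}.$$

For $|s|\le\delta$ we have $W_{jk}\le1+|2^js-k|$. For small $c$, (A3) therefore gives

$$\sup_{|s|\le\delta}\sum_{j,k}R_{jk}|\varphi_{jk}(s)|\le\rho/2.\tag{A4}$$

Next, $\sum_kW_{jk}^{-d-1}\le C(2^j\delta)^d$. Bound $\log(1+R_{jk}^{-q})$ by $CR_{jk}^{-q'}$ when $j\le j_0$, and by $R_{jk}^{-q}$ when $j>j_0$. The resulting bounds for the levels decrease geometrically on both sides of $j_0$, so

$$\mathfrak m_q(R)\le C\delta^d2^{j_0d}=C\delta^d\rho^{-d/\kappa}.\tag{A5}$$

Using $p$ independent expansions multiplies this bound by $p$.

**Step-5: Parts (a) and (b).** Enumerate the terms of the expansions as $\mathbf X=\sum_i\xi_i\varphi_i$. The series converges almost surely. By (A4), for $f\in\mathcal B_\rho$ the function $F_N(z)=f(\sum_{i\le N}z_i\varphi_i)$ lies in $\mathcal H(R_1,\dots,R_N)$. Moreover $F_N(\xi)\to f(\mathbf X)$ wherever the series converges, and $\|F_N\|_2\to\|f\|_2$.

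The events in (A1) and (A2) occur for infinitely many $N$ with at least their stated probabilities. Both inequalities therefore pass to the limit, simultaneously in $f$.

For (a), choose $q>d/\kappa$ with $\theta<2/(2+q)$ and apply (A1) with $t+CD$ in place of $t$. For (b), construct radii $R'$ for the width $\Lambda\rho$ and put $R=R'/\Lambda$. Then (A4) holds for $R$, while $\mathfrak m_q(\Lambda R)\le CD\Lambda^{-d/\kappa}\le Ct$. Apply (A2) with a constant multiple of $t$.

**Step-6: Part (c).** Choose $J\ge1$ with $2\le2^J\eta<4$, and merge all levels $j\ge J$. On $\eta\mathbb Z^d$ their sum is a stationary array. Its spectral density on the torus is the $2\pi$-periodization of

$$g_0\eta^{2\kappa}(g_1\eta^2+|\omega|^2)^{-\kappa-d/2}\sum_{j\ge J}\chi_j^2(\omega/\eta).$$

The last factor is zero for $|\omega|\le1$ and one for $|\omega|\ge4$. After division by $\eta^{2\kappa}$, the periodization is thus bounded below and has bounded derivatives of every order, uniformly in $\eta$. The Fourier coefficients of its square root represent the array as a moving average. This gives a single level $J$ that satisfies (A3) on the lattice, with $1/\eta$ in place of $2^J$. Make the same replacement in $W_{Jk}$.

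Choose $q,\varepsilon>0$ with $\theta<2/(2+q)$ and $q(\kappa-\varepsilon)\ge d(1-v)$. For $j\le J$ take

$$R_{jk}=c\rho\,2^{(\kappa-\varepsilon)j}W_{jk}^{(d+1)/q}.$$

Then (A4) holds at the sites, and $\mathfrak m_q(R)\le C\sum_{j\le J}2^{jdv}\le C\Gamma^v$. Conclude by (A1), as in Step-5. ∎

## Appendix B. Proof of the Upper Bounds in Theorems 2–5

**Step-1: Networks are holomorphic.** For $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$. Hence $|\tanh'z|\le2$ and $|\operatorname{Im}\tanh z|\le2|\operatorname{Im}z|$ there. Passing through the two layers gives

$$\mathcal F_n\subset V_2\mathcal B_\rho,\qquad\rho=\frac{\pi}{8V_1V_2}.$$

For this $\rho$, the number $D$ in Theorem 1 is a constant multiple of $D_n$. Put

$$\Omega=\Omega_n(x)=\sup\{|f(x)|:f\in\mathcal B_\rho,\ \|f\|_2\le n^{-1/2}\}.$$

**Step-2: Duality.** Let $\mathcal E$ be the real span of $\mathcal B_\rho$, with the supremum norm over the tube. For $f\in\mathcal E$,

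$$|f(x)|\le\Omega\max\{\|f\|_{\mathcal E},\sqrt n\|f\|_2\}.$$

Extend evaluation at $x$ from the diagonal of $\mathcal E\oplus L^2(P)$ by the Hahn–Banach theorem. This gives $K\in L^2(P)$ with

$$\|K\|_2\le\sqrt n\,\Omega,\qquad\sup_{f\in\mathcal F_n}\big|f(x)-\mathbb EK(\mathbf X)f(\mathbf X)\big|\le V_2\Omega.\tag{B1}$$

**Step-3: From the population to the sample.** We use the layer-by-layer argument of Bartlett and Mendelson [21]. Fix the inputs and a vector $w$. With independent random signs $\varepsilon_i$, write

$$\mathfrak R(\mathcal A)=\mathbb E_\varepsilon\sup_{f\in\mathcal A}\Big|\sum_i\varepsilon_iw_if(\mathbf X_i)\Big|,\qquad M=1+\max_i\|\mathbf X_i\|_\infty.$$

The affine functions of the first layer have $\mathfrak R\le CV_1M|w|\sqrt{\log n}$, by the maximal inequality for $p\Gamma_n+1$ sub-Gaussian variables.

The contraction principle [22, Theorem 4.12] states that applying 1-Lipschitz maps fixing zero to the coordinates increases such an average by a factor of at most $2$. We apply it to $u\mapsto w_i\tanh(u/w_i)$, omitting zero weights. Forming linear combinations with a bias, of total weight at most $V_2$, changes $\mathfrak R$ to at most $V_2(\mathfrak R+|w|)$. Consequently,

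$$\mathfrak R(\mathcal F_n)\le CV_1V_2^2M|w|\sqrt{\log n},\qquad\mathbb EM^2\le C\log n.\tag{B2}$$

Take $w_i=K(\mathbf X_i)/n$, so that $\mathbb E|w|^2\le\Omega^2$. By (B1), symmetrization, (B2) and Cauchy–Schwarz,

$$\ell_n(x)\le2\,\mathbb EH(\hat w)\le2\,\mathbb EH(w)\le C(\log n)^4\,\Omega_n(x).\tag{B3}$$

The center of the interval has expected absolute error at most $C\,\mathbb EH(\hat w)$, so it obeys the same bound.

The claim about least squares in Section 3.1 also follows. Its in-sample squared error is at most $4\sup_{f\in\mathcal F_n}|n^{-1}\sum_i\epsilon_if(\mathbf X_i)|$. The errors are symmetric, so (B2) applies with $w_i=\epsilon_i/n$.

**Step-4: Conclusion.** Theorem 1(a) with $t=\sqrt{\log n}$ gives $\Omega_n(x)\le n^{-\theta/2+o(1)}$ when $D_n=o(\log n)$. Letting $\theta$ increase to $2\kappa/(2\kappa+d)$ in (B3) proves the upper bound in Theorem 2.

Theorem 1(c), with $v$ increasing to $1/\beta$, proves the upper bound in Theorem 5 in the same way.

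In Theorem 1(b), take $t=c\log n$ with $c$ so small that $e^{Ct}\le n^{1/4}$. Then $\Omega_n(x)\le n^{-c\exp(-C\Lambda_n)}$. This proves the upper bound in Theorem 4 and the sufficiency in Theorem 3. ∎

## Appendix C. Proof of the Lower Bounds in Theorems 2–5

Write $\tau=\kappa/d$.

**Step-1: Two hypotheses.** Suppose that $f\in\mathcal F_n$, $|f|\le1$ and $\|f\|_2\le n^{-1/2}$. Put $c_0=\min\{1,\sigma(1-2\alpha)/2\}$. Both $0$ and $c_0f$ belong to $\mathcal F_n$. The Kullback–Leibler divergence between the corresponding laws is at most $c_0^2/\sigma^2$, even if a response at $x$ is added to the data. By Pinsker's inequality, their total variation distance is at most $(1-2\alpha)/2$.

Under the zero function, a valid interval therefore contains both $0$ and $c_0f(x)$ with probability at least $(1-2\alpha)/2$. Hence

$$\ell_n(x)\ge c|f(x)|.\tag{C1}$$

Le Cam's two-point bound gives the same conclusion for the minimax absolute error.

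**Step-2: A typical input is an outlier in some direction.** There are constants $c_1\le1$ and $C_1$ with the following property. If $\delta_n^d\le m\le c\Gamma_n$, then for all $x$ outside a set of probability $e^{-cm}$ there is a vector $\mu=\mu(x)$ with

$$\|\mu\|_1\le1,\qquad\langle\mu,x\rangle=a:=c_1(\delta_n^d/m)^\tau,\qquad\operatorname{Var}\langle\mu,\mathbf X\rangle\le C_1a^2/m.\tag{C2}$$

To see this, put $l=\lceil\kappa+d/2\rceil$ and $M=\lceil m^{1/d}\rceil$. Let $h$ be the largest multiple of $\eta_n$ not exceeding $\delta_n/(\sqrt d(M+l))$. The conditions on $m$ give $h\asymp\delta_nm^{-1/d}$ and $h\le1$. For $k\in\{1,\dots,M\}^d$, form the differences of the first field,

$$\Delta_k(y)=\sum_{j=0}^l(-1)^j\binom lj\,y\big(h(k+j\mathbf e_1)\big).$$

All sites involved lie in $\mathcal N_n$. For real coefficients $b_k$,

$$\operatorname{Var}\sum_kb_k\Delta_k(\mathbf X)=g_0h^{2\kappa}\int\Big|\sum_kb_ke^{ik\cdot\omega}\Big|^2\frac{|1-e^{i\omega_1}|^{2l}}{(g_1h^2+|\omega|^2)^{\kappa+d/2}}\,d\omega.$$

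The periodization of the fraction is uniformly bounded, because $2l\ge2\kappa+d>d$. The covariance matrix of $(\Delta_k)$ therefore has norm at most $Ch^{2\kappa}$. Since $h\le1$, its diagonal entries are at least $ch^{2\kappa}$.

It follows that $M^{-d}\sum_k|\Delta_k|$ has mean at least $ch^\kappa$, and is a $Ch^\kappa m^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it exceeds half its mean with probability at least $1-e^{-cm}$. On this event, the functional

$$y\mapsto2^{-l}M^{-d}\sum_k\operatorname{sign}(\Delta_k(x))\,\Delta_k(y),$$

multiplied by a suitable factor in $(0,1]$, satisfies (C2).

**Step-3: A network with a zero of high order.** Let $T_k$ be the Chebyshev polynomial, with zeros $y_1,\dots,y_k$. Define

$$\Phi_k(u)=\frac1{T_k(4\coth u)},\qquad\Phi_k(0)=0.$$

Put $\tanh b_j=y_j/4$, so that $|b_j|<1/2$. Partial fractions and the addition formula for $\tanh$ give

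$$\Phi_k(u)=\sum_{j=1}^k\frac{\tanh(u-b_j)+\tanh b_j}{4\,T_k'(y_j)\,(1-\tanh^2b_j)}.$$

Since $|T_k'(y_j)|\ge k$, the coefficients, including the constant term, have total absolute value less than $1$. Since $|y|^k\le|T_k(y)|\le|2y|^k$ for real $|y|\ge1$,

$$\big(|\tanh u|/8\big)^k\le|\Phi_k(u)|\le\big(|\tanh u|/4\big)^k.$$

Let $D_n\le m\le c\Gamma_n$ and $k\le r$, and take $\mu$ from (C2). The function

$$f(y)=\Phi_k\Big(\tfrac12V_2\tanh\big(V_1\langle\mu,y\rangle\big)\Big)$$

belongs to $\mathcal F_n$ and is bounded by $1$. Note that $V_1V_2a=c_1(D_n/m)^\tau\le1$. Use $\tanh u\ge u/2$ on $[0,1]$, the bound $|\tanh u|\le|u|$, and the Gaussian moment bound $(2k-1)!!\le k^k$. These give

$$|f(x)|\ge\big[c(D_n/m)^\tau\big]^k,\qquad\|f\|_2\le\big[C(D_n/m)^\tau\sqrt{k/m}\,\big]^k,\tag{C3}$$

with $c,C$ independent of $k$.

**Step-4: Theorem 2.** Fix $k=\lceil1/\psi\rceil$ and put

$$m=\big(D_n^{2\tau}n^{1/k}\big)^{1/(2\tau+1)}.$$

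Since $1\le D_n\le(\log n)^C$, we have $D_n\le m\le c\Gamma_n$ for large $n$. Also $(D_n/m)^{\tau k}m^{-k/2}=n^{-1/2}$. By (C3), $\|f\|_2\le Cn^{-1/2}$ and

$$|f(x)|\ge c\,m^{k/2}n^{-1/2}\ge c\,n^{-\tau/(2\tau+1)}=c\,n^{-\kappa/(2\kappa+d)}.$$

Divide $f$ by a constant and apply (C1).

**Step-5: Theorem 3.** Suppose that $B_n=D_n/\log n\to\infty$. Take $m=D_n$ and $k=\lceil2\log n/\log B_n\rceil$, so that $k=o(\log n)$. For large $n$, (C3) gives

$$\|f\|_2\le B_n^{-k/4}\le n^{-1/2},\qquad|f(x)|\ge c^k=n^{-o(1)}.$$

Apply (C1). If $D_n/\log n$ is merely unbounded, the same argument along a subsequence excludes a polynomial rate.

**Step-6: Theorem 5.** Here $D_n$ is constant. Take $m=c\Gamma_n$ and, with $C$ as in (C3), put

$$E_n=C(D_n/m)^\tau\sqrt{(\log n)/m}=(\log n)^{-\beta\tau-(\beta-1)/2+o(1)}.$$

Let $k=\lceil\log n/(2\log(1/E_n))\rceil$, so that $k=o(\log n)$. Then $\|f\|_2\le E_n^k\le n^{-1/2}$, and

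$$|f(x)|\ge(\log n)^{-k(\beta\tau+o(1))}=n^{-\beta\tau/(2\beta\tau+\beta-1)+o(1)}=n^{-\lambda(\beta)+o(1)}.$$

Apply (C1).

**Step-7: A network that is tiny on a half-line.** Let $U_{k-1}$ be the Chebyshev polynomial of the second kind, and put $Q_k=U_{k-1}/(kT_{2k})$. For $\phi>0$,

$$Q_k(\cosh\phi)=\frac{\sinh k\phi}{k\sinh\phi\,\cosh2k\phi},\qquad\text{so}\qquad e^{-2k\phi}\le Q_k(\cosh\phi)\le2e^{-k\phi}.$$

For $B>0$, define

$$S(u)=Q_k\big(1+e^{-2B}+e^{-2u}\big).$$

The argument is at least $2$ when $u\le0$, and $\operatorname{arcosh}(1+2e^{-2B})\le2e^{-B}$. Hence

$$0<S\le2,\qquad S(u)\le2e^{-k}\ \text{ for }u\le0,\qquad S(B)\ge\exp(-4ke^{-B}).\tag{C4}$$

Now let $y_j=\cos\phi_j$, $1\le j\le2k$, be the zeros of $T_{2k}$. The residue $\varrho_j$ of $Q_k$ at $y_j$ has absolute value $|\sin k\phi_j|/(2k^2)$. Define $b_j$ by $e^{-2b_j}=1+e^{-2B}-y_j$, so that $-\frac12\log3\le b_j\le B$. Then

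$$S(u)=\sum_{j=1}^{2k}\frac{\varrho_je^{2b_j}}2\big(1+\tanh(u-b_j)\big).$$

The total absolute value of the coefficients, including the constant term, is at most

$$\frac1{2k^2}\sum_j\frac1{1-y_j}=\frac{T_{2k}'(1)}{2k^2\,T_{2k}(1)}=2.$$

**Step-8: Theorem 4.** Apply (C2) with $m=\max\{\delta_n^d,8C_1\log n\}$. The Gaussian tail bound gives $P(\langle\mu,\mathbf X\rangle>a/2)\le1/n$. Put

$$u(y)=\tfrac13V_2\tanh\Big(\tfrac12V_1\big(\langle\mu,y\rangle-a/2\big)\Big),\qquad B=u(x).$$

Then $u(\mathbf X)\le0$ with probability at least $1-1/n$, and

$$V_2/3\ge B\ge cV_2\min(1,V_1a)\ge cL_n.$$

Take $k=\lceil\log n\rceil$ and $f(y)=S(u(y))/4$. The first layer has total weight at most $3V_1/4$. Each second-layer unit has total weight at most $V_2/3+\max\{B,\frac12\log3\}\le V_2$. The output layer has total weight at most $1/2$, and $2k\le r$ for large $n$. So $f\in\mathcal F_n$ and $|f|\le1$.

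By (C4),

$$\|f\|_2^2\le\tfrac14(n^{-2}+n^{-1})\le n^{-1},\qquad f(x)\ge\tfrac14\,n^{-C\exp(-cL_n)}.$$

An application of (C1) completes the proof. ∎
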